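# The Worst-Case Parallel Speedup of an Approximate Branch-and-Bound Algorithm for Competitive Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beresnev and Mel'nikov gave a depth-first branch-and-bound algorithm with relative error $\varepsilon$ for the competitive facility location problem with the prescribed choice of suppliers. We determine how much parallel threads can accelerate it in the worst case. In our model the instance is accessed only through the computations of one step of the algorithm, which a thread may perform at any partial solution. Fix $\varepsilon\in(0,1)$ and let the number $m$ of sites grow. With any fixed number $P\ge3$ of threads, the best speedup that can be guaranteed tends to 2. With $P=m^\gamma$ threads, where $\gamma>0$ is not an integer, it tends to $\lceil\gamma\rceil+1$. The lower bound covers all randomized algorithms in the model and persists for exponentially long runs. For $\varepsilon=0$, in contrast, long runs admit linear speedup.

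Keywords: *bilevel programming, competitive facility location, branch-and-bound method, parallel speedup, lower bound*

## INTRODUCTION

In the competitive facility location problem, a leader and then a follower open facilities, and each consumer goes to the open facility that he likes best. Beresnev and Mel'nikov [2] constructed an upper bound on the leader's profit for monotone profits. On it they based an algorithm that finds a $(1-\varepsilon)$-approximate solution. The complexity of the problem is studied in [11], and bounds obtained by cut generation in [3].

Each step of the algorithm of [2] solves integer programs, so it is natural to distribute the steps among threads. On instances with 30 sites, twelve threads gave a speedup of about three, and the shortfall was attributed to load balancing [2]. We ask what speedup could be guaranteed if load balancing and communication cost nothing.

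For exact branch-and-bound, nearly linear speedup is available on large trees [7, 13]. Lai and Sahni [8] showed that extra processors can nevertheless slow down a given parallel scheme, and schemes that avoid such anomalies are developed in [1]. Ibaraki [5] showed that a larger error allowance need not shorten a sequential search. The closest works to ours are those of Li and Wah [9, 10]. They found anomalies to be frequent in parallel approximate search and bounded the performance of the best-first, depth-first, and breadth-first strategies. These results concern particular rules for selecting nodes.

We prove a bound for every algorithm that learns about the instance by performing steps of [2] at partial solutions of its own choice. Such an algorithm may branch differently, guess nodes ahead, or abandon the tree. Fix $\varepsilon\in(0,1)$ and an integer $r\ge1$. We show that $o(m^r)$ threads cannot guarantee a speedup above $r+1+o(1)$. The sequential run in our examples may have any order of length between $m^2$ and $2^{cm}$, and the data are polynomially bounded in this length. Conversely, speedup $r+1-o(1)$ is always attainable when $P/m^{r-1}\to\infty$. Thus each further unit of guaranteed speedup costs a factor of $m$ in the number of threads.

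The lower bound uses a hidden chain, a standard device in parallel query complexity; compare [6, 12]. The main work is to make the bounding function of [2] lead the sequential algorithm along such a chain with almost no superfluous steps. The upper bounds use speculative computation, as in [14], and Brent's scheduling argument [4].

Sections 1 and 2 describe the problem, the algorithm, and the model. Section 3 constructs instances with a prescribed bounding function. Section 4 proves the lower bound, and Section 5 shows that it is sharp.

## 1. THE PROBLEM AND ITS BOUNDING FUNCTION

The definitions of this section come from [2]. Where [2] leaves ties open, we break them lexicographically.

Let $I$ be a set of $m$ sites and $J$ a set of consumers. Opening site $i$ costs the leader $f_i$ and the follower $g_i$; an infinite cost forbids the opening. Consumer $j$ has a linear order $\succ_j$ on $I$ and yields the profit $p_{ij}\ge0$ at site $i$. The profits are *monotone*: $i\succ_jk$ implies $p_{ij}\ge p_{kj}$. Write $i_j(X)$ for the best site of $X$ for $j$. If $X=\varnothing$, this is a fictitious worst site with zero profit.

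The leader opens $X\subseteq I$, the follower opens $Z\subseteq I\setminus X$, and the owner of $i_j(X\cup Z)$ collects the profit from $j$. The follower maximizes his profit net of costs and breaks ties against the leader. Let $f(X)$ be the leader's resulting net profit. A set $X$ is *$(1-\varepsilon)$-approximate* if $f(X)\ge(1-\varepsilon)\max f$.

A *partial solution* $y\in\{0,1,*\}^I$ divides the sites into $I^0(y)$, $I^1(y)$, and the free sites. Its *extensions* are the sets $X$ with $I^1(y)\subseteq X\subseteq I\setminus I^0(y)$. Call $y$ *void* if $f_i=\infty$ for some $i\in I^1(y)$. For nonvoid $y$, put $i_j(y)=i_j(I^1(y))$ and
$$J_i(y)=\{j\mid i\succ_j i_j(y)\},\qquad R(y)=\Big\{i\notin I^1(y)\ \Big|\ \sum_{j\in J_i(y)}p_{ij}<g_i\Big\}.$$
The set $S(y)$ consists of the free sites $i$ with two properties:

- $\sum_{j\in J_i(y)}(p_{ij}-p_{i_j(y)j})\le f_i$;
- $k\in R(y)$ whenever $j\in J_i(y)$ and $i\succeq_jk\succ_ji_j(y)$.

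To define the sets $I_j(y)$, take a site $i$, put $N=\{k\mid k\succ_ji\}$, and obtain $y'$ from $y$ by setting $y'_i=1$. A consumer $j'$ is *counted for* $k\in N$ if both of the following hold:

- all sites that $j'$ prefers to $i_{j'}(y')$ lie in $N\cup R(y')$;
- all sites that $j'$ prefers to $k$ lie in $N\cup I^0(y')\cup S(y')$.

Then $i\in I_j(y)$ means that $y_i\ne0$, $N\cap I^1(y)=\varnothing$, and
$$g_k>\sum_{j'\text{ counted for }k}p_{kj'}\qquad\text{for all }k\in N.\tag{1}$$

The *estimating problem* is to maximize
$$B_y(X)=-\sum_{i\in X}f_i+\sum_{j:\ i_j(X)\in I_j(y)}p_{i_j(X)j}$$
over the extensions of $y$. Let $H(y)$ be the maximum and $x(y)$ the first maximizer. The theorem of [2] states that $f(X)\le H(y)$ for every extension $X$.

The *branching set* is $E(y)=x(y)\setminus I^1(y)$ if this difference is nonempty. Otherwise $E(y)$ consists of the first free site of greatest score. Here, with $Z$ the follower's reply to $x(y)$, the *score* of $i$ is the sum of $p_{ij}$ over the consumers $j$ that contribute a positive amount to $B_y(x(y))$, are captured by $Z$, and satisfy $i\succeq_j i_j(Z)$ and $i\in I_j(y)$.

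## 2. THE ALGORITHM AND THE MODEL OF PARALLEL COMPUTATION

The algorithm of [2, Section 4], which we denote by $\mathcal A_\varepsilon$, is a depth-first traversal of the following tree. At the root all sites are free, and at a leaf none is. A node with $E(y)=\{i_1<\dots<i_e\}$ has $e+1$ children. The first child sets all of $E(y)$ to 1 and then, unless it is void, sets its set $S$ to 0. The other children, for $l=e,\dots,1$, set $i_1,\dots,i_{l-1}$ to 1 and $i_l$ to 0.

The algorithm keeps a record solution $x^0$. A leaf with a better value replaces the record. A void node is discarded, and so is an inner node with $(1-\varepsilon)H(y)\le f(x^0)$. Every other inner node is *expanded*, that is, its children are visited in turn. Let $T$ be the number of steps, or visited nodes.

The first record comes from a local search started at $x(\text{root})$. We take this to be any deterministic ascent that inspects values of $f$ within a fixed Hamming distance $\rho$ of the current solution. Its cost is not counted.

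A *call* at a partial solution $y$ returns $H(y)$, $x(y)$, $E(y)$, and $f(I^1(y))$, or reports that $y$ is void. Thus one step of $\mathcal A_\varepsilon$ needs one call. An *algorithm with $P$ threads* works in rounds and makes at most $P$ simultaneous calls in each round, at arbitrary partial solutions. It is given $m$, $\varepsilon$, the first record, and the sets $S(y)$ for nonvoid $y$ free of charge. It has no other access to the instance. Randomization and computation between rounds are unrestricted.

## 3. INSTANCES WITH A PRESCRIBED BOUNDING FUNCTION

Let $D$ be a finite set with nonnegative integer costs $c_i$. A *trigger* is a condition $\sum_{i\in X}\omega_i\ge\omega_0$ on $X\subseteq D$ with nonnegative integer coefficients. A *demand* $(A,p,\tau)$ consists of a nonempty set $A\subseteq D$, a positive integer weight $p$, and a trigger $\tau$. It is *active at* $X$ if $X$ satisfies $\tau$. For a nonempty family of demands, put
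$$G(X')=-\sum_{i\in X'}c_i+\sum_{A\cap X'\ne\varnothing}p,\qquad G_X(X')=G(X')+\sum_{\substack{A\cap X'=\varnothing\\ \text{inactive at }X}}p.\tag{2}$$

Let $V=2^L-1\ge1$, and suppose that there are at most $2^L$ different triggers. Take distinct sets $X_0,\dots,X_K\subseteq D$ and distinct numbers $v_0,\dots,v_K\in\{1,\dots,V\}$. Put $v(X_t)=v_t$, and $v(X)=0$ for all other sets. We abbreviate $X\cup\{b\}$ to $X+b$.

**Lemma 1.** *There is an instance with monotone profits and sites $D\cup\{b\}\cup F$, where $|F|=2L+1$ and the leader cannot open sites of $F$, such that*
$$f(X)=G(X),\qquad f(X+b)=G(X)+v(X)\qquad(X\subseteq D).$$
*Moreover, for every nonvoid $y$ and $X=I^1(y)\cap D$, the following hold.*

(a) *$S(y)=\varnothing$.*

(b) *On the extensions of $y$ we have $B_y(X')=G(X')$ and $B_y(X'+b)=V+G_X(X')$, where $X'\subseteq D$.*

(c) *Suppose that $x(y)=I^1(y)$. If $b\notin I^1(y)$, all scores vanish. Otherwise the score of a free $i\in D$ is the total weight of the demands inactive at $X$ with $i\in A$ and $A\cap X=\varnothing$, and the scores on $F$ are determined by $v(X)$ and $G_X(X)-G(X)$.*

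*The number of consumers and all finite data are integers bounded by a polynomial in $|D|$, $V$, the number of demands, and the largest cost, weight, or coefficient.*

*Proof.* Let $F$ consist of a site $o$ and the pairs $k_e^0,k_e^1$ for $0\le e<L$. Only the follower can open sites of $F$, and only the leader can open those of $D+b$. For $0\le v\le V$, let $U_v$ contain, from each pair $e$, the site whose superscript is binary digit $e$ of $v$. Let $\overline U_v$ contain the other $L$ sites of the pairs. Assign to different triggers $\tau$ different sets $U_\tau$ among the $U_v$. Choose an integer $\Omega$ above all thresholds $\omega_0$, and extend each trigger by $\omega_b=\Omega-\omega_0$.

Each consumer ranks first the sites of the list in the table, then the remaining sites of $F$, and then all others. He yields the stated profit at the listed sites and zero elsewhere, except that a sensor yields profit only at $o$.

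| Consumer | List | Profit |
|---|---|---|
| anchor | $o$ | $M\Omega+1$ |
| selector $e$ | $k_e^0,\ k_e^1$ | $2M$ |
| sensor $(\tau,i)$, $i\in D+b$ | $o,\ U_\tau,\ i$ | $M\omega_i$ |
| digit $e$ | $k_e^0,\ b$ | $2^e$ |
| demand $(A,p,\tau)$ | $A,\ o,\ U_\tau,\ b$ | $p$ |
| penalty $(i,v)$, $i\in D$, $0\le v\le V$ | $i,\ \overline U_v$ | $\mu_{iv}$ |
| penalty $v$, $0\le v\le V$ | $\overline U_v$ | $\mu_v$ |

For $v=v_t$, put $\mu_{iv}=4$ on $X_t$, $\mu_{iv}=0$ off $X_t$, and $\mu_v=2|D\setminus X_t|$. For the other $v$, put $\mu_{iv}=2$, with $\mu_0=1$ and $\mu_v=2$ if $v\neq0$. Let $M$ be one more than the sum of the profits of all consumers in the last four rows. The finite opening costs are
$$f_b=0,\quad f_i=c_i+\sum_v\mu_{iv}\ \ (i\in D),\quad g_o=M\Omega,\quad g_{k_e^0}=M+2^e,\quad g_{k_e^1}=M.$$
The profits are monotone, and the claim about size is immediate.

*The follower's reply.* Suppose that the leader opens $X$ or $X+b$. The anchor alone more than pays for $o$, so every optimal reply contains $o$. The follower's income from sensors and demands then does not depend on the pairs. Together with its selector and its digit, pair $e$ earns the net amount $M$ if exactly one of its sites is open, and 0 otherwise. The penalties total less than $M$, so the reply is $U_v\cup\{o\}$ for some $v$.

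Of the penalty consumers not held by the leader's sites in $X$, this reply earns the profit of all except those with index $v$. The amount lost, minus the constant $2|D\setminus X|$, equals $2|X\triangle X_t|$ for $v=v_t$, equals 1 for $v=0$, and equals 2 otherwise. Hence the unique optimal reply has $v=v(X)$.

The leader keeps exactly the demands with $A\cap X\ne\varnothing$. His income from penalties cancels the second term of $f_i$. If $b$ is open, he also keeps digits of total profit $v(X)$. This gives the formulas for $f$.

(a) The anchor and the selectors show that $F\cap R(y)=\varnothing$ and that $J_k(y)\neq\varnothing$ for $k\in F$. Therefore $F\cap S(y)=\varnothing$. For a free $i\in D+b$, any sensor $j=(\tau,i)$ lies in $J_i(y)$ and ranks a site of $F$ between $i$ and $i_j(y)$. So $i\notin S(y)$.

(b) Consider a consumer $j$ whose best site $i$ in the given extension yields a positive profit. The conditions $y_i\ne0$ and $N\cap I^1(y)=\varnothing$ hold automatically. If $i\in D$, then $N\subseteq D$, and (1) holds because $g_k=\infty$ on $D$.

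Let $i=b$, so that $j$ is a digit or a demand. Then $N$ omits some site of $F$, and $R(y')$ contains none. Hence the anchor and the selectors, who prefer all of $F$ to every site of the leader, are not counted. It follows that the sum in (1) is less than $M\le g_k$ for each site $k\in N$ of a pair. In particular, $b\in I_j(y)$ for every digit, and the digits contribute $V$.

For a demand $(A,p,\tau)$ it remains to test $k=o$. A sensor $(\tau',i')$ is counted exactly when $i'\in X+b$ and $U_{\tau'}\subseteq N$, and the latter means $\tau'=\tau$. The sum in (1) is therefore
$$M\Big(\sum_{i'\in X}\omega_{i'}+\Omega-\omega_0\Big)$$
plus a nonnegative amount less than $M$. It is below $g_o$ exactly when the demand is inactive at $X$. This proves (b).

(c) Without $b$, no consumer that contributes a positive amount to $B_y$ is captured. With $b$, there are two kinds of captured contributors. The inactive demands with $A\cap X=\varnothing$ are captured by $o$, and each adds its weight to the scores of the free sites of $A\cup\{o\}$. The digits $e$ at which $v(X)$ has a zero are captured by $k_e^0$, and each adds $2^e$ to the score of that site. In both cases the site in question belongs to $I_j(y)$, since only sites of $D\setminus X$ precede it. □

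## 4. THE LOWER BOUND

Fix $\varepsilon\in(0,1)$, an integer $r\ge1$, and $\delta>0$. Put $\alpha=1-\varepsilon$ and choose $\eta\in(0,1/8]$ with
$$r+1+10r\eta\le(1-\eta)(r+1+\delta).$$
Below, $c>0$ is sufficiently small in terms of $\varepsilon,r,\delta$, the number $m$ is sufficiently large, and $m\le K\le2^{cm}$. Put
$$h=\Big\lfloor\frac{(1-2\eta)m}{r}\Big\rfloor,\qquad W=K^{r+5},\qquad a=\lceil\log_2KW\rceil,$$
$$w=4Km,\qquad\sigma=7m^3w,\qquad\Gamma=4^a\sigma.$$
Let $V=2^L-1$ be the least number of this form with $V\ge4\Gamma/(\alpha\varepsilon)$.

The set $D$ consists of the *address sites* $1,\dots,2a$ and of $s=m-2a-2L-2$ *labels*. Since $a,L=O(\log K)$, we may assume that $s-hr\ge\eta m$. Also $h\ge m/(2r)$ and $a>\max(\rho,1)$.

Address site $i$ costs $\sigma2^{2a-i}$, and each label costs $(s-\frac12)w$. Let $u(X)$ be the sum of $2^{2a-i}$ over the address sites of $X$.

For each *stage* $t=1,\dots,K$, make two independent uniform choices.

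- Choose $\xi_t\in\{0,\dots,W-1\}$. Write $(K-t)W+\xi_t$ with binary digits $\beta_1\dots\beta_a$, the most significant first, and put $Z_{t,0}=\{2i-\beta_i\mid1\le i\le a\}$.
- Choose an ordering of the labels. For $1\le l\le h$, obtain $Z_{t,l}$ by adding the first $lr$ labels to $Z_{t,0}$.

Put $X_0=D$, $X_t=Z_{t,h}$, and $u_t=u(X_t)$. Then $u_0>u_1>\dots>u_K$. There are four types of demands.

1. For each pair $A$ of labels: weight $w$, always active.
2. For each label $i$ and $0\le l<h$: $A=\{i\}$, weight $rw$, active if $|X|\ge a+lr$.
3. For each label $i$, stage $t$, and $0\le l<h$: $A=\{i\}$, weight 1, active if $|X|>a+lr$. When $i\in Z_{t,l+1}\setminus Z_{t,l}$, it is also active at $X=Z_{t,l}$.
4. For each address site $i$: $A=\{i\}$, weight $2mw(2a+1-i)$, active if $|X|\ge a$.

The condition "$X=Z$ or $|X|>|Z|$" is a trigger: take the coefficients $m+1$ on $Z$ and $m$ elsewhere, with threshold $(m+1)|Z|$. There are fewer than $V$ different triggers.

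The demands weigh at most $5m^3w$ in total, and the labels cost at most $m^2w$. Hence
$$-\sigma u(X')-m^2w\le G(X')\le G_X(X')\le-\sigma u(X')+5m^3w.\tag{3}$$
In particular, $|G|\le\Gamma$ and $|G_X|\le\Gamma$. The function $G$ does not depend on the random choices and is symmetric in the labels.

Put $H_t=V+G(X_t)$. By (3), $H_{t+1}\ge H_t+w$. Let $v_K=V$. For $t<K$, let $v_t$ be the largest integer congruent to $t$ modulo $K$ such that $v_t+G(X_t)<\alpha H_{t+1}$. Among the random choices, $v_t$ depends only on $\xi_t$ and $\xi_{t+1}$. Put $z_t=v_t+G(X_t)$. Since $\alpha w/4\ge K$,
$$\alpha(H_{t+1}-w/4)\le z_t<\alpha H_{t+1}\qquad(0\le t<K).\tag{4}$$
Using $\alpha V\ge4\Gamma$ and $\varepsilon V\ge4\Gamma$, we obtain
$$\Gamma<z_0<\dots<z_{K-1}<\alpha z_K,\qquad\alpha(V+\Gamma)\le z_K.\tag{5}$$
The same inequalities give $0<v_t<V$ for $t<K$, so all $v_t$ are distinct.

Lemma 1 now gives a random instance with $m$ sites. In it $f(X_t+b)=z_t$, and every other solution has value at most $\Gamma$. By (5), *the only $(1-\varepsilon)$-approximate solution is $X_K+b$.*

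**Lemma 2.** *Let $y$ be nonvoid with $y_b=1$, let $X=I^1(y)\cap D$, and let $1\le t\le K$.*

(a) *If $X_t+b$ extends $y$, then $H(y)\ge H_t$.*

(b) *If $u(X)>u_t$ or $X\supsetneq X_t$, then $H(y)\le H_t-w/4$.*

(c) *If $|X|<a$ or $X=X_t$, then $x(y)=I^1(y)$. If $X=Z_{t,l}$ with $l<h$ and no label is fixed to 0, then $x(y)=Z_{t,l+1}+b$.*

(d) *If $|X|<a$ and some address site is free, then $E(y)$ consists either of a site of $F$ or of the first free address site.*

*Proof.* Part (a) follows from $G_X\ge G$, and the first case of (b) from (3). By (3), adding an address site to a set always lowers $G_X$ by at least $w$.

Let $\ell$ be the number of $l\in\{0,\dots,h-1\}$ with $|X|\ge a+lr$. Adding a label $i$ to a set that already has $q$ labels changes $G_X$ by
$$-(s-\tfrac12)w+(s-q-1)w+r\ell w+\theta_i=(r\ell-q-\tfrac12)w+\theta_i.$$
Here $\theta_i\in[0,w/4]$ is the number of type 3 demands of $i$ that are active at $X$. The change is positive for $q<r\ell$ and at most $-w/4$ for $q\ge r\ell$.

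If $|X|<a$, then $\ell=0$. If $X\supseteq X_t$, then $\ell=h$ and $G_X=G$. These two cases give the rest of (b) and the first claim of (c). If $X=Z_{t,l}$ with $l<h$, then $\ell=l+1$, so a maximizer adds exactly $r$ labels. The numbers $\theta_i$ are equal, except that they are larger by 1 on $Z_{t,l+1}\setminus Z_{t,l}$. This completes (c).

For (d), apply Lemma 1(c). A label has score $hrw+Kh<2mw$, while address site $i$ has score $2mw(2a+1-i)$. □

**Lemma 3.** *The first record does not depend on the random choices, and*
$$Km/2\le Kh(r+1)\le T\le Kh(r+1+10r\eta).$$

*Proof.* At the root $\ell=0$, so $x(y)=\{b\}$, which has value 0. Within distance $\rho<a$ of a set without address sites, $f$ agrees with $G$ wherever it is finite, and $G$ is negative on sets with an address site. So the local search never opens an address site and sees only values independent of the random choices. Its result has value at most $\Gamma$.

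With this record no nonvoid node with $y_b=1$ is discarded, since $\alpha(V-\Gamma)>\Gamma$. Branching on a site of $F$ produces a void first child, after which the run continues in the second. Hence the first nonvoid leaf is $X_0+b$, and it becomes the record. By Lemma 2(d), the path to it has the following property.

(∗) Until $a$ address sites are open, no label is fixed, and the address sites are fixed one at a time in increasing order.

Suppose that $X_{t-1}+b$ has just become the record and that its path has property (∗). By (4), inner nodes as in Lemma 2(a) are now expanded, and those as in Lemma 2(b) are discarded. A leaf as in Lemma 2(b) is not $X_{t'}+b$ for any $t'\ge t$, so it leaves the record unchanged.

Let $i^*$ be the first address site at which $X_{t-1}$ and $X_t$ differ. It belongs to $X_{t-1}$, because $u_{t-1}>u_t$. It was fixed during the phase described in (∗); for $t=1$ this holds because $i^*\le2\le a$. The sibling $y^*$ that sets $i^*$ to 0 is still unvisited. All nodes visited from now until $y^*$ have $u(X)>u_t$, so none is expanded. The set $X_t+b$ extends $y^*$, and from $y^*$ the run passes through three phases.

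1. While $|X|<a$, it branches on a site of $F$ or on the first free address site $i$. If $i\in X_t$, it continues in the first child. Otherwise the first child has $u(X)>u_t$, and it continues in the second. Thus it reaches $X=Z_{t,0}$.
2. It passes through $Z_{t,1},\dots,Z_{t,h}=X_t$, by Lemma 2(c). This takes $h$ expansions with $r+1$ children each.
3. It branches on the remaining sites one at a time. Each first child is void or has $X\supsetneq X_t$. So the run reaches the leaf $X_t+b$, which becomes the record.

The new path again has property (∗). Once the record is $X_K+b$, no node is expanded, by (5).

Every step except the first visits a child of an expanded node. The first descent creates at most $2m$ children. Each stage creates $h(r+1)$ children in phase 2 and at most $2(m-hr)\le4\eta m+2r$ in the other phases. For large $m$, this gives $Kh(r+1)\le T\le Kh(r+1)+5\eta mK$. It remains to use $m\le2rh$. □

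We turn to parallel algorithms. Define the *entry* of a set $X\subseteq D$ to be $Z_{t,l+1}$ if $X=Z_{t,l}$ with $l<h$, to be $v_t$ if $X=X_t$, and to be blank otherwise. For each $A$, the total weight of the demands on $A$ that are inactive at $X$ is determined by $X$ and its entry. By Lemma 1, the answer to a call at $y$ is therefore determined by $y$ and the entry of $I^1(y)\cap D$. So we may replace each call by one look-up in the table of entries.

The next lemma treats a single stage.

**Lemma 4.** *Fix all random choices except the ordering of labels in stage $t$, and put $n=\lceil(1-\eta)h\rceil$. A deterministic algorithm that makes $P\le cm^r$ look-ups per round looks up $X_t$ within $n$ rounds with probability at most $e^{-\eta^2h/4}$.*

*Proof.* Write $Z_l=Z_{t,l}$, and stop the algorithm when it looks up $Z_h$. Put $q_1=0$. Let $q_i+j_i$ be the maximum of $q_i$ and of the indices $l$ such that $Z_l$ is looked up in round $i$. Put $q_{i+1}=q_i+j_i+1$. If the algorithm stops in round $n'\le n$, then
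$$j_1+\dots+j_{n'}=h-n'+1\ge\eta h.$$

Fix such a sequence $(j_i)$. If it occurs, then among the $Z_l$ only those with $l<q_i$ are looked up before round $i$. The look-ups of round $i$ then coincide with those made when the entries of all other $Z_l$ are blanked. The latter family of at most $P$ sets is a function of $Z_0,\dots,Z_{q_i}$.

If $j_i=j>0$, this family must contain $Z_{q_i+j}$. Given $Z_0,\dots,Z_{q_i}$, that set is uniform among $\binom{s-q_ir}{jr}$ possibilities. Since $s-(q_i+j)r\ge\eta m$, the conditional probability is at most
$$\pi_j=P\prod_{e=1}^{jr}\Big(1+\frac{\eta m}{e}\Big)^{-1}.$$
Put $\pi_0=1$. By successive conditioning, the sequence occurs with probability at most $\prod_i\pi_{j_i}$.

Each number $1+\eta m/e$ above is at least $1+\eta$, so $(1+\eta)^j\pi_j$ does not increase for $1\le j\le h$. Also $\pi_1\le c(r/\eta)^r$ and $\pi_2\le2r\pi_1/(\eta m)$. For small $c$,
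$$\sum_{j=1}^h(1+\eta)^j\pi_j\le2\pi_1+4h\pi_2\le\frac{10\pi_1}{\eta}\le\frac{\eta^2}{4}.$$
Pad the sequences with zeros to length $n$. They remain distinct, because the sum of a sequence determines $n'$. Their total probability is at most
$$(1+\eta)^{-\eta h}\Big(\sum_{j=0}^h(1+\eta)^j\pi_j\Big)^n\le e^{-\eta^2h/2}\,e^{\eta^2h/4}.\qquad\square$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$, integer $r\ge1$, and $\delta>0$, there is $c>0$ with the following property. For all large $m$ and every integer $K$ with $m\le K\le2^{cm}$, there is a distribution on instances with $m$ sites and monotone profits such that:*

(a) *the number of consumers and all finite data are integers of magnitude $K^{O(1)}$, and $\mathcal A_\varepsilon$ makes $T=\Theta(Km)$ steps on every instance;*

(b) *in the model of Section 2, every randomized algorithm with $P\le cm^r$ threads outputs a $(1-\varepsilon)$-approximate solution within $T/(r+1+\delta)$ rounds with probability at most $1/K$.*

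*Proof.* Part (a) follows from Lemmas 1 and 3. For (b), fix the random bits of the algorithm. Its free information is the same on all our instances. By Lemma 3 and the choice of $\eta$, we may stop it after at most $(1-\eta)Kh$ rounds. Add one round in which it looks up its output. It now makes at most $K^{r+2}$ look-ups, and it can succeed only if it looks up $X_K$.

Let $\varphi_t$ be the first round in which $X_t$ is looked up. For $t\ge1$, let $\psi_t$ be the first round in which a set with address part $Z_{t,0}$ is looked up. Each is infinite if there is no such round. We bound the probabilities of two events for each $t\ge1$.

*The first event is that $\psi_t$ is finite and $\psi_t\le\varphi_{t-1}$.* Blank the entries of $X_{t-1}$ and of all $Z_{t,l}$. The resulting table is independent of $\xi_t$. A run against it therefore looks up a set with address part $Z_{t,0}$ with probability at most $K^{r+2}/W=K^{-3}$. On the event in question, this run and the true run make the same look-ups through round $\psi_t$. So the event has probability at most $K^{-3}$.

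*The second event is that $\varphi_t$ is finite and $\varphi_t<\psi_t+n$.* Neither $\psi_t$ nor the run before round $\psi_t$ depends on the ordering of labels in stage $t$. Apply Lemma 4 from round $\psi_t$ on. The probability is at most $e^{-\eta^2h/4}$, which is at most $K^{-3}$ for small $c$.

Suppose that none of these $2K$ events occurs and that $\varphi_K$ is finite. Going down from $t=K$, we obtain $\varphi_t\ge\psi_t+n\ge\varphi_{t-1}+n+1$ for all $t\ge1$. Hence $\varphi_K\ge K(n+1)>(1-\eta)Kh+1$, which exceeds the length of the run. The probability of success is thus at most $2K^{-2}\le1/K$. □

## 5. MATCHING PARALLEL ALGORITHMS. DISCUSSION

**Theorem 2.** *Let $\varepsilon\in[0,1)$, and let $r$ and $\kappa$ be positive integers. On every instance, the output of $\mathcal A_\varepsilon$ can be found deterministically*

(a) *in at most $T/2+1$ rounds if $P\ge3$;*

(b) *in at most $T/(r+1)+T/\kappa+1$ rounds if $P\ge\kappa(4m)^{r-1}$.*

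*Proof.* (a) Evaluate the root. Whenever $\mathcal A_\varepsilon$ expands a node with $e\ge2$ children, evaluate all of them in $\lceil e/3\rceil\le e/2$ rounds. Each of these children is a step of $\mathcal A_\varepsilon$.

(b) Consider a descendant of a node $y$ reached through branching sets of total size at most $r-1$. It is obtained from $y$ by at most $r-1$ operations of three kinds: set a site to 0; set a site to 1; set a site to 1 and then set $S$ to 0. Including $y$ itself, there are at most $(3m+1)^{r-1}\le(4m)^{r-1}$ such candidates. They can be listed without any call.

In each round, take the next $\kappa$ nodes that the simulated run has created but not visited, or all of them if there are fewer. Evaluate all their candidates. The simulation can then proceed until one of the following occurs.

- The branching sets used in this round reach total size at least $r$. Then at least $r+1$ nodes were created in this round.
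- All $\kappa$ chosen nodes have been visited.
- The run ends.

At most $T/(r+1)$ rounds end in the first way, at most $T/\kappa$ in the second, and one in the third. □

The next statement shows that Theorem 1 needs both a positive error and many changes of the record. It is an instance of a standard scheduling argument (compare [4, 7, 10]), and we include the proof for completeness.

**Proposition.** *If $\varepsilon=0$, then $P$ threads find an optimal solution in at most $T/P+m+1$ rounds. For any $\varepsilon\in[0,1)$, if $\mathcal A_\varepsilon$ changes its record $Q$ times, then $P$ threads find its output in at most $T/P+(Q+1)(m+1)$ rounds.*

*Proof.* Order the nodes of a forest of depth at most $m$ so that parents precede children. Call an unevaluated node *available* if it is a root or its parent is evaluated. In each round, evaluate the first $P$ available nodes. For any initial segment $C$ of the order, a round evaluates either $P$ nodes of $C$ or all unevaluated nodes of $C$ of least depth. So $C$ is exhausted within $|C|/P+m+1$ rounds.

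For the second claim, apply this between consecutive changes of the record. The forest consists of the nodes that would still be visited if the record were frozen, in depth-first order. The segment $C$ ends at the next improving leaf, if there is one.

For the first claim, let the *key* of a node be the least value of $H$ at its proper ancestors, with key $\infty$ at the root. Order the whole tree by decreasing key, breaking ties in depth-first order. Stop when no available node has a key above the best value known.

Put $f^*=\max f$, and let $C$ consist of the nodes with key above $f^*$. If the first record is not optimal, let $y^*$ be the first optimal leaf visited by $\mathcal A_0$, and add to $C$ the nodes of key $f^*$ that do not follow $y^*$ in depth-first order. The algorithm $\mathcal A_0$ visits all of $C$, so $|C|\le T$. The key of $y^*$ is at least $f^*$, so the search cannot stop before an optimal solution is known. It stops once $C$ is exhausted. □

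To compare long runs, fix any function $T_0(m)=2^{o(m)}$. Let $\lambda_\varepsilon(m,P)$ be the supremum of the numbers $\lambda$ for which some algorithm with $P$ threads has the following guarantee: on every instance with $m$ sites and $T\ge T_0(m)$, it outputs a $(1-\varepsilon)$-approximate solution within $T/\lambda+1$ rounds with probability at least $1/2$.

**Corollary.** *Fix $\varepsilon\in(0,1)$ and let $m\to\infty$.*

(a) *If $3\le P=o(m)$, then $\lambda_\varepsilon(m,P)\to2$.*

(b) *If $r\ge1$ is a fixed integer, $P/m^{r-1}\to\infty$, and $P/m^r\to0$, then $\lambda_\varepsilon(m,P)\to r+1$.*

(c) *If $Pm=o(T_0(m))$, then $\lambda_0(m,P)\ge(1-o(1))P$.*

*Proof.* The lower estimates follow from Theorem 2 and the Proposition. For the upper estimates, apply Theorem 1 with $K=\lfloor2^{cm}\rfloor$ and let $\delta$ tend to zero. □

In particular, with the twelve threads used in [2], long exact runs admit a speedup approaching twelve. For any fixed positive error, no distribution of the work can guarantee more than $2+o(1)$.

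The lower bound concerns the bounding function of [2] and algorithms that access the instance through it. It does not cover methods that read the data directly, such as the cut generation of [3]. It also does not explain the measurements in [2], where small integer profits allow only few changes of the record. Our instances use general preference orders, and we do not know whether the same bound holds for preferences given by distances in a tree.

## REFERENCES

1. B. Archibald, P. Maier, C. McCreesh, R. Stewart, and P. Trinder, "Replicable Parallel Branch and Bound Search," arXiv:1703.05647.
2. V. L. Beresnev and A. A. Mel'nikov, "The Branch-and-Bound Algorithm for a Competitive Facility Location Problem with the Prescribed Choice of Suppliers," J. Appl. Indust. Math. **8** (2), 177–189 (2014).
3. V. Beresnev and A. Melnikov, "Approximation of the Competitive Facility Location Problem with MIPs," Comput. Oper. Res. **104**, 139–148 (2019).
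4. R. P. Brent, "The Parallel Evaluation of General Arithmetic Expressions," J. ACM **21** (2), 201–206 (1974).
5. T. Ibaraki, "Computational Efficiency of Approximate Branch-and-Bound Algorithms," Math. Oper. Res. **1** (3), 287–298 (1976).
6. R. M. Karp, E. Upfal, and A. Wigderson, "The Complexity of Parallel Search," J. Comput. System Sci. **36** (2), 225–253 (1988).
7. R. M. Karp and Y. Zhang, "Randomized Parallel Algorithms for Backtrack Search and Branch-and-Bound Computation," J. ACM **40** (3), 765–789 (1993).
8. T.-H. Lai and S. Sahni, "Anomalies in Parallel Branch-and-Bound Algorithms," Comm. ACM **27** (6), 594–602 (1984).
9. G.-J. Li and B. W. Wah, "How to Cope with Anomalies in Parallel Approximate Branch-and-Bound Algorithms," in *Proceedings of the AAAI Conference on Artificial Intelligence* (1984).
10. G.-J. Li and B. W. Wah, "Computational Efficiency of Parallel Combinatorial OR-Tree Searches," IEEE Trans. Software Eng. **16** (1), 13–31 (1990).
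11. A. A. Mel'nikov, "Computational Complexity of the Discrete Competitive Facility Location Problem," J. Appl. Indust. Math. **8** (4), 557–567 (2014).
12. A. Nemirovski, "On Parallel Complexity of Nonsmooth Convex Optimization," J. Complexity **10** (4), 451–463 (1994).
13. A. Pietracaprina, G. Pucci, F. Silvestri, and F. Vandin, "Space-Efficient Parallel Algorithms for Combinatorial Search Problems," arXiv:1306.2552.
14. E. E. Witte, R. D. Chamberlain, and M. A. Franklin, "Parallel Simulated Annealing Using Speculative Computation," IEEE Trans. Parallel Distrib. Systems **2** (4), 483–494 (1991).
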